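\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\LFD}{\mathrm{LFD}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\type}{\mathit{type}}
\newcommand{\Rows}{\mathit{Rows}}

\title{A Decidability Dichotomy for Extensions of LFD\\ by Typed Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic of functional dependence (LFD) is decidable and has the finite model property (FMP), but adding independence atoms makes it undecidable. We classify its extensions by arbitrary typed embedded dependencies, which may be local, conditional and disjunctive. When the new atoms occur positively and can be applied to any sets of variables, decidability, the FMP and the tree model property are all equivalent. They hold exactly when each new atom is preserved under unravelling into trees, and satisfiability then reduces to that of LFD. A parallel dichotomy holds for finite satisfiability. With unrestricted negation, we classify the extensions by typed universal first-order atoms that include the typed conjunctive queries. Here decidability and the FMP are both equivalent to preservation under gluing two copies of a team along one row.
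\end{abstract}

\section{Introduction}
The logic of functional dependence (LFD) of Baltag \& van Benthem \cite{BvB} is interpreted on a first-order structure together with a fixed set of assignments, called a team. Its atoms $D_Xy$ state that the current values of $X$ fix the value of $y$ within the team, and its modalities $\DD_X\varphi$ state that they guarantee $\varphi$. The logic is decidable and has a tree model property \cite{BvB}. Koudijs \cite{Kou} proved that it has the finite model property (FMP).

A team is a database table, and tables obey many laws besides functional dependence: multivalued and join dependencies, bounds on the number of values, dependencies that apply only to selected rows. Which of these can be added to LFD? This has been studied one atom at a time. Independence leads to undecidability \cite{BvB}. Gr\"adel \& P\"utzst\"uck \cite{GP} showed that equality and inclusion do so too, whereas inequality and exclusion do not. Van Benthem, ten Cate \& Koudijs \cite{BCK} ask what makes LFD well behaved, and relate it to the guarded fragment. We give a complete answer for \emph{typed} dependencies, those that only compare values of the same variable.

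The following table shows how a dependency can do harm.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$x$ & $y$ & $z$\\
\hline
0 & 0 & 0\\
0 & 1 & 0\\
1 & 0 & 0\\
1 & 1 & 1\\
\hline
\end{tabular}
\end{center}
Here $x$ and $y$ are independent, and the first row satisfies $D_xz\wedge D_yz$. In \emph{any} team where $x$ and $y$ are independent, two rows $(a,b,c)$ and $(a',b',c')$ satisfying this formula have $c=c'$, because some row begins with $a,b'$. Yet $z$ need not be constant, as the last row shows. So independence can impose a functional dependence on a definable part of the team without imposing it on the whole team. Four such dependencies suffice to define a grid. We prove that this is the only way in which a positively occurring typed dependency can cause undecidability, and that it happens whenever the dependency fails to be preserved under unravelling.

Our main result (Theorem~\ref{thm:main}) concerns the logics $\LFD[\Omega]$ in which the members of a set $\Omega$ of typed dependencies are added as atoms. As in \cite{GP}, the new atoms occur positively and may be applied to any variables. We allow all typed tuple- and equality-generating dependencies \cite{Fagin}, with disjunctions in their conclusions, conditions in their premises and reference to the current row. We show that $\LFD[\Omega]$ is decidable iff it has the FMP, iff it has the tree model property, iff every member of $\Omega$ is preserved under unravelling. In that case each new atom can be replaced by an LFD-formula without changing satisfiability. Vardi \cite{Vardi} explained the decidability of modal logics by their tree models. For the present family of logics the converse holds as well: there is no decidability without tree models.

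Our second result (Theorem~\ref{thm:neg}) allows the new atoms to be negated and nested. Among the extensions by typed universal atoms that include the typed conjunctive queries, we identify the largest decidable one and prove that it has the FMP. It contains all typed equality-generating dependencies.

The undecidability arguments are the core of the paper. For finite models we build on Koudijs' theorem and on Otto's acyclic groups \cite{Otto}, adapting a covering construction of Canavoi \& Otto \cite{CO}. Whole classes of frame conditions have been treated before for basic modal logic, which stays decidable under all universal Horn conditions \cite{MO}.

\section{Preliminaries}
Throughout, $V$ is a finite non-empty set of variables. In decision problems it is part of the input.

\begin{definition}(\textbf{LFD})
The formulas of LFD are given by
\[\varphi::=P\mathbf{x}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\DD_X\varphi\mid D_Xy\]
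with $X\cup\{y\}\subseteq V$. A \emph{dependence model} $(M,A)$ consists of a relational structure $M$ and a non-empty team $A\subseteq M^V$. Write $s=_Xt$ if $s,t\in A$ agree on $X$. Atoms $P\mathbf{x}$ and connectives are evaluated at $s\in A$ as usual, and
\begin{align*}
s\models\DD_X\varphi&\quad\text{iff}\quad t\models\varphi\text{ for all }t\in A\text{ with }t=_Xs,\\
s\models D_Xy&\quad\text{iff}\quad t=_ys\text{ for all }t\in A\text{ with }t=_Xs.
\end{align*}
We abbreviate $\neg\DD_X\neg$ by $\EE_X$ and $\bigwedge_{y\in Y}D_Xy$ by $D_XY$.
\end{definition}

\begin{theorem}\label{thm:lfd}\textbf{Decidability and FMP of LFD} \cite{BvB,Kou}\\
Satisfiability for LFD is decidable, and every satisfiable LFD-formula has a finite dependence model.
\end{theorem}

We call $(M,A)$ a \emph{tree model} if $M$, expanded with $A$ as a $|V|$-ary relation, has tree-width less than $|V|$. A logic has the \emph{tree model property} if each of its satisfiable formulas has a tree model. It will often be convenient to keep only the agreement relations of a team.

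\begin{definition}(\textbf{Frames})
A \emph{frame} over a finite set of \emph{attributes} is a non-empty set $W$ of \emph{rows}, with an equivalence relation $=_i$ for each attribute $i$ and with finitely many named subsets, its \emph{conditions}. The \emph{values} of $i$ are the $=_i$-classes, and $=_J$ is the intersection of the $=_i$ for $i\in J$. A map between frames is a \emph{homomorphism} if it preserves each $=_i$. It \emph{respects conditions} if every row satisfies the same conditions as its image. It is \emph{strong} if it respects conditions and both preserves and reflects each $=_i$.
\end{definition}

The \emph{frame language} is the first-order language with the relations $=_i$ and the conditions, but without equality between rows. So surjective strong maps preserve and reflect all formulas. In particular, we may duplicate rows freely. Under any strong map, a universal formula that holds at the image of $s$ holds at $s$.

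LFD is interpreted on frames by using attributes as variables and conditions as atoms. A frame becomes a dependence model if we add one variable whose value is the row itself and read the conditions as unary predicates of that variable. Conversely, a dependence model for this vocabulary is a frame. Hence Theorem~\ref{thm:lfd} applies to frames.

A set $J$ of attributes is \emph{closed} at $s$ if $s\models D_Jj$ only for $j\in J$. This depends only on the $=_J$-class of $s$. The set of all attributes on which two rows agree is closed at both. If $J$ is closed at $s$, then the $=_J$-class of $s$ contains a finite set $R\ni s$ such that $J$ is exactly the set of attributes on which all rows of $R$ agree. We call $R$ a \emph{witness set} for $J$ at $s$.

\begin{definition}(\textbf{Dependencies})
A \emph{rule} over the attributes $[n]=\{1,\dots,n\}$ is a formula
\[\forall t_1\dots t_{m-1}\Big(\alpha\to\bigvee\nolimits_{j}\exists\mathbf{u}\,\beta_j\Big)\]
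of the frame language with at most $t_0$ free. Here $\alpha$ is a conjunction of formulas $t=_it'$, $Ct$ and $\neg Ct$, with $C$ a condition, and each $\beta_j$ is a conjunction of formulas $t=_it'$. A (typed) \emph{dependency} $\delta(t_0)$ is a finite conjunction of rules, and its \emph{width} is the largest $m$ among them. It is \emph{universal} if it has no existential quantifiers. It is \emph{classical} if it mentions neither $t_0$ nor conditions and each rule has exactly one disjunct. A \emph{denial} is a rule whose disjunction is empty.
\end{definition}

The classical dependencies are the finite sets of typed embedded dependencies of database theory, written with variables for rows. Denials are negated conjunctive queries. Every universal formula of the frame language with one free variable is equivalent to a universal dependency. Local dependence is the rule $\forall t(t_0=_1t\to t_0=_2t)$, the modality $\DD$ is the denial $\forall t(t_0=_1t\wedge\neg Ct\to\bot)$, and local independence is $\forall t\exists u(t_0=_1u\wedge u=_2t)$.

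\begin{definition}(\textbf{Extensions of LFD})
An \emph{instance} $\delta[\mathbf{X};\boldsymbol\chi]$ of $\delta$ consists of sets $X_1,\dots,X_n\subseteq V$ and one formula $\chi_C$ for each condition $C$ of $\delta$. It holds at $s\in A$ if $\delta(s)$ holds in the \emph{derived frame}, which has rows $A$, relations $=_{X_i}$ and the truth sets of the $\chi_C$ as conditions. For a set $\Omega$ of dependencies, $\LFD[\Omega]$ is given by
\[\varphi::=\psi\mid\delta[\mathbf{X};\boldsymbol\chi]\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\DD_X\varphi\mid\EE_X\varphi\]
where $\delta\in\Omega$ and $\psi,\boldsymbol\chi$ are LFD-formulas. The logic $\LFD^\neg[\Omega]$ is also closed under negation, and allows all of its own formulas as $\boldsymbol\chi$.
\end{definition}

Dependencies are written out in formulas, and we call a logic decidable if some algorithm decides satisfiability for all its formulas. Both logics translate effectively into first-order logic with a predicate for the team. So satisfiability is co-r.e., finite satisfiability is r.e., and the FMP implies decidability.

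\subsection{Tree Patterns}
We work with finite pieces of the unravelling of a frame.

\begin{definition}(\textbf{Patterns and Copies})
A \emph{pattern} is a finite tree $T$ in which each edge $e$ carries a set $J_e$ of attributes and each node carries a set of conditions. It is a frame, with $b=_ic$ iff $i\in J_e$ for all $e$ on the path from $b$ to $c$. A \emph{copy} of $T$ in $W$ is a homomorphism $g:T\to W$ respecting conditions such that $J_e$ is closed at $g(b)$ for every edge $e=\{b,c\}$. It need not be injective.
\end{definition}

\begin{lemma}\label{lem:flat}\textbf{Pattern Lemma}\\
From a dependency $\delta$ one can compute an LFD-formula $\delta^\flat$ with the following property. For all frames $W$ and rows $s$, we have $s\models\delta^\flat$ iff $T\models\delta(a)$ for every pattern $T$ and copy $g:T\to W$ with $g(a)=s$.
\end{lemma}
\begin{proof}
Root a pattern $T$ at $a$. For a node $c$ let $\kappa_c$ be the conjunction of literals describing its conditions, and put
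\[\theta_c:=\kappa_c\wedge\bigwedge_{e=\{c,d\},\ d\text{ a child of }c}\Big(\EE_{J_e}\theta_d\wedge\bigwedge_{j\notin J_e}\neg D_{J_e}j\Big).\]
Then $s\models\theta_a$ iff some copy of $T$ sends $a$ to $s$. Let $m$ be the width of $\delta$. Let $\delta^\flat$ be the conjunction of the formulas $\neg\theta_a$ for all $(T,a)$ with at most $2m$ nodes and $T\not\models\delta(a)$.

It remains to shrink an arbitrary pattern $T$ with $T\not\models\delta(a)$ and a copy $g$. Take a set $U\ni a$ of at most $m$ nodes that violates a rule. In the subtree spanned by $U$, keep $U$ and the nodes of degree at least three. Replace each path between consecutive kept nodes by one edge, labelled with the intersection $J$ of the labels on that path. The result has at most $2m$ nodes. It is an induced subframe of $T$ containing $U$, so it still violates the rule. The images of the nodes on a replaced path all agree on $J$. If $D_Jj$ holds at one of them, it holds at all of them, so $j\in J_e$ for each $e$ on the path. Thus $J$ is closed there, and $g$ restricts to a copy.
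\end{proof}

\begin{definition}(\textbf{Tameness})
A dependency $\delta$ is \emph{tame} if it implies $\delta^\flat$ at every row of every frame, and \emph{finitely tame} if it does so in every finite frame.
\end{definition}

Tameness is what we have called preservation under unravelling. To express $\delta^\flat$ on a derived frame, replace each set $J$ by $\bigcup_{i\in J}X_i$, each attribute $j$ by $X_j$, and each $C$ by $\chi_C$. This gives an LFD-formula $\delta^\flat[\mathbf{X};\boldsymbol\chi]$. For $\varphi\in\LFD[\Omega]$, let $\varphi^\flat$ be the LFD-formula obtained by replacing every instance in this way.

\section{Finite Model Property}
We show that $\varphi$ has a finite model whenever $\varphi^\flat$ is satisfiable. No tameness is needed for this. Our strategy is to take a finite model of $\varphi^\flat$ and remove its short cycles without disturbing the dependence atoms.

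A \emph{connecting tree} for a set $U$ of rows is a finite tree whose nodes are rows and include $U$, such that whenever $u,v\in U$ agree on a variable, so do all nodes on the path between them. A dependence model is \emph{$m$-treelike} if every set of at most $m$ rows has a connecting tree.

\begin{lemma}\label{lem:treelike}
If $\delta$ has width at most $m$, then $\delta^\flat[\mathbf{X};\boldsymbol\chi]$ implies $\delta[\mathbf{X};\boldsymbol\chi]$ in every $m$-treelike model.
\end{lemma}
\begin{proof}
Work in the derived frame. Suppose that $s\models\delta^\flat$ and that $s,s_1,s_2,\dots$ satisfy the premise $\alpha$ of a rule. Take a connecting tree for these rows, and label each edge with the set of attributes on which its ends agree. This is a pattern, and the inclusion map is a copy of it. The rows $s,s_1,s_2,\dots$ satisfy $\alpha$ in the pattern, so the conclusion holds in the pattern. The conclusion is preserved by homomorphisms, so it holds in the derived frame.
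\end{proof}

Let $G$ be a group generated by a set $E$ of non-trivial involutions, and write $G[\alpha]$ for the subgroup generated by $\alpha\subseteq E$. By a \emph{coset} we mean a set $gG[\alpha]$. A \emph{coset cycle} of length $\ell\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb{Z}_\ell}$ such that, for all $i$,
\[g_{i+1}\in g_iG[\alpha_i]\qquad\text{and}\qquad g_iG[\alpha_{i-1}\cap\alpha_i]\cap g_{i+1}G[\alpha_i\cap\alpha_{i+1}]=\emptyset.\]

\begin{theorem}\label{thm:otto}\textbf{Otto} (\cite{Otto}; see \cite[Lemma 3.3]{CO})\\
Let $G_0$ be a finite group generated by a set $E$ of non-trivial involutions, and let $N\in\mathbb{N}$. There is a finite group $G$, generated by involutions also named by $E$, that has no coset cycles of length at most $N$ and maps onto $G_0$ by a homomorphism fixing $E$.
\end{theorem}

The next lemma is also known \cite{Otto,CO}. We prove it in the form that we need.

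\begin{lemma}\label{lem:coset}\textbf{Coset Lemma}\\
Let $G$ be finite with no coset cycles of length at most $N$, where $N\geq3$. Then (a) $G[\alpha]\cap G[\beta]=G[\alpha\cap\beta]$ for all $\alpha,\beta\subseteq E$, and (b) for any family of at most $N$ cosets there is a tree with node set $G$ in which each of them is connected.
\end{lemma}
\begin{proof}
An element $g\in(G[\alpha]\cap G[\beta])\setminus G[\alpha\cap\beta]$ would give the coset cycle $(1,\alpha),(g,\beta)$. This proves (a), and shows that a non-empty intersection of cosets is a coset.

Suppose that $(K_i)_{i\in\mathbb{Z}_\ell}$ are cosets, where $3\le\ell\le N$, with $K_{i-1}\cap K_i\ne\emptyset$ and $K_{i-1}\cap K_i\cap K_{i+1}=\emptyset$ for all $i$. Choosing $g_i\in K_{i-1}\cap K_i$ gives a coset cycle, so this is impossible. Hence the intersection graph of our family is chordal, and any three pairwise intersecting cosets have a common element. The latter extends to any number of cosets by induction, replacing two of them by their intersection. Now consider the hypergraph whose vertices are the cosets in the family, with a hyperedge $\{K\mid g\in K\}$ for each $g\in G$. We have shown that it is chordal and conformal. By \cite{BFMY} it has a join tree, that is, a tree on the hyperedges in which those containing any given vertex are connected. (Repeated and non-maximal hyperedges are attached as leaves.) This is (b).
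\end{proof}

\begin{lemma}\label{lem:cover}\textbf{Covering Lemma}\\
Let $(M,A)$ be a finite dependence model and $m\in\mathbb{N}$. There is a finite $m$-treelike model with a map from its team onto $A$ that preserves the truth values of all LFD-formulas. There is also an $m$-treelike tree model with such a map.
\end{lemma}
\begin{proof}
Let $E$ be the set of transpositions of $A$. Apply Theorem~\ref{thm:otto} to the symmetric group on $A$, with $N=\max(3,m|V|)$. The resulting group $G$ acts transitively on $A$ from the right. Fix $s_0\in A$ and put $\pi(g):=s_0g$. Let $E_{X,s}$ be the set of transpositions of two rows in the $=_X$-class of $s$. We regard $g\in G$ as the assignment
\[x\ \mapsto\ \big(x,\ \pi(g)(x),\ gG[E_{x,\pi(g)}]\big).\]
A predicate holds of a tuple of such triples if they all occur in one assignment and it holds in $M$ of their second components.

The subgroup $G[E_{x,s}]$ preserves the $=_x$-class of $s$. Hence the $=_x$-class of $g$ is exactly $gG[E_{x,\pi(g)}]$. By Lemma~\ref{lem:coset}(a), the $=_X$-class of $g$ is $gG[E_{X,\pi(g)}]$. In particular, distinct elements of $G$ are distinct assignments. By Lemma~\ref{lem:coset}(b) the model is $m$-treelike.

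Let $s=\pi(g)$. If $t=_Xs$ and $t\neq s$, the transposition $e$ of $s$ and $t$ satisfies $ge=_Xg$ and $\pi(ge)=t$. So $\pi$ maps the $=_X$-class of $g$ onto that of $s$. It follows that $g\models D_Xy$ implies $s\models D_Xy$. Conversely, if $s\models D_Xy$, then $E_{X,s}\subseteq E_{y,s}$ and so $g\models D_Xy$. By induction, $g$ and $s$ satisfy the same LFD-formulas.

For the tree model, let $G$ instead be the group generated freely by the involutions $E$. Property (a) holds by uniqueness of reduced words. The Cayley graph is a tree in which every coset is connected, and it provides both the connecting trees and the tree decomposition.
\end{proof}

\begin{proposition}\label{prop:fmp}
Let $\Omega$ be any set of dependencies and $\varphi\in\LFD[\Omega]$. If $\varphi^\flat$ is satisfiable, then $\varphi$ has a finite model and a tree model.
\end{proposition}
\begin{proof}
Take a finite model of $\varphi^\flat$ by Theorem~\ref{thm:lfd}. Apply the Covering Lemma, with $m$ bounding the widths of the dependencies in $\varphi$. Both resulting models satisfy $\varphi^\flat$. Since instances occur positively, they satisfy $\varphi$ by Lemma~\ref{lem:treelike}.
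\end{proof}

\section{Undecidability}
We treat satisfiability and finite satisfiability together. Let $\K$ be either the class of all frames or the class of finite frames. Fix a dependency $\delta$ over $[n]$ and a new condition $S$. A \emph{$\delta$-frame} is a frame in $\K$, possibly with further attributes and conditions, in which $\delta$ holds at every row in $S$. The following definition isolates the phenomenon described in the introduction.

\begin{definition}(\textbf{Gadgets})
A \emph{gadget} is an LFD-formula $\gamma$ over the attributes $[n]\cup\{z\}$, with any conditions, such that:
\begin{itemize}
\item[(G1)] in every $\delta$-frame, two rows that satisfy $\gamma$ and agree on $[n]$ also agree on $z$;
\item[(G2)] some $\delta$-frame has rows $p,r$ with $p\models\gamma$, $p=_{[n]}r$ and $p\ne_zr$.
\end{itemize}
\end{definition}

We first show that a gadget yields undecidability, and then that the absence of gadgets forces tameness. Recall that it is $\Pi^0_1$-complete whether a finite set of tiles can tile $\mathbb{N}^2$ (equivalently, $\mathbb{Z}^2$), and $\Sigma^0_1$-complete whether it can do so periodically. These results are due to Berger and to Gurevich \& Koryakov; see \cite{BGG}. Closing the squares of a grid by functionality is a standard device, used for the guarded fragment in \cite{Gr}.

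\begin{lemma}\label{lem:grid}\textbf{Grid Lemma}\\
If there is a gadget, then satisfiability in $\K$ for $\LFD[\{\delta\}]$ is $\Pi^0_1$-hard when $\K$ consists of all frames, and $\Sigma^0_1$-hard when it consists of the finite ones. Four instances of $\delta$ and $4n+9$ variables suffice.
\end{lemma}
\begin{proof}
Call the elements of $\mathbb{Z}_2^2$ \emph{colours}, with $e_1=(1,0)$ and $e_2=(0,1)$. For each colour $k$, take a separate copy of all attributes and conditions of $\gamma$ and $\delta$, including $z$ and $S$, marked with a superscript $k$. Let $X$ be the union of the four copies of $[n]$. Add attributes $Y=\{y_l\mid l\in\mathbb{Z}_2^2\}$, and a condition $Q_{k,t}$ for each colour $k$ and tile $t$. The formula $\Theta$ states, using $\DD_\emptyset$ and $\EE_\emptyset$, that:
\begin{enumerate}
\item every row satisfies $\neg S^k\vee\delta^k$, for each $k$;
\item some row satisfies one of the $Q_{k,t}$, and no row satisfies two of them;
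\item every row in $Q_{k,t}$ satisfies $\gamma^k$, $\DD_YQ_{k,t}$, and $D_{\{z^k,y_l\}}Y$ for all $l$;
\item every row in $Q_{k,t}$ satisfies
\[\EE_{X\cup\{y_{k+e_1},\,y_{k+e_1+e_2}\}}\bigvee_{t'}Q_{k+e_1,t'}\qquad\text{and}\qquad\EE_{X\cup\{y_{k+e_2},\,y_{k+e_1+e_2}\}}\bigvee_{t''}Q_{k+e_2,t''},\]
where $t'$ ranges over the tiles allowed to the right of $t$, and $t''$ over those allowed above $t$.
\end{enumerate}

Suppose that $\Theta$ has a model in $\K$. Call a row in $Q_{k,t}$ a \emph{cell} of colour $k$ with tile $t$. Fix an $=_X$-class containing a cell, and consider its cells up to $=_Y$. Colours and tiles are well defined on these classes. By (1), (3) and (G1), two of these cells of colour $k$ agree on $z^k$. Hence, by (3), \emph{a cell is determined by its colour and any one $y_l$}. So the witnesses in (4) define functions $\mathit{right}$ and $\mathit{up}$ on the cells. Let $c$ have colour $k$, and put $l=k+e_1+e_2$. Both $\mathit{up}(\mathit{right}(c))$ and $\mathit{right}(\mathit{up}(c))$ have colour $l$ and agree with $c$ on $y_l$. Thus the two functions commute, and the tiles of the cells $\mathit{right}^i\mathit{up}^j(c)$ tile $\mathbb{N}^2$. If the model is finite, the powers of both functions are eventually periodic, and we obtain a periodic tiling.

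Conversely, let a tiling of $\mathbb{Z}^2$ be given or, in the finite case, a tiling of a torus whose sides are even and at least $4$. Colour its points by parity. Take $W_0,p,r$ as in (G2). For each colour $k$, let $w_k:\mathbb{Z}_2^2\to W_0$ have value $p$ at $k$ and value $r$ elsewhere. Our frame has a row $(w,\bot)$ for every $w:\mathbb{Z}_2^2\to W_0$, and a row $(w_k,c)$ for every point $c$ of colour $k$. The attributes and conditions with superscript $k$ are read off from coordinate $k$ of the first component. With respect to these, the frame is $W_0$ with duplicated rows. So (1) holds, and $(w_k,c)\models\gamma^k$.

Let $y_l$ have the value $\bot$ at the rows $(w,\bot)$. At $(w_k,c)$, let its value be the corner of colour $l$ of the square $c+\{0,1\}^2$. Put $(w_k,c)$ in $Q_{k,t}$, where $t$ is the tile at $c$. All these rows agree on $X$. A row that agrees with $(w_k,c)$ on $y_l$ and $z^k$ comes from a point of colour $k$ whose square has the same corner of colour $l$, so it is $(w_k,c)$ itself. The four corners determine the square. This gives (2) and (3), and the neighbouring squares witness (4).
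\end{proof}

If there is no gadget, then every formula satisfying (G2) violates (G1). This lets us produce new $\delta$-frames from old ones, although we know nothing about their structure. We use it to cut a frame into two parts that share only values resembling those of one chosen row. In the rest of this section, ``respecting conditions'' refers to $S$ and the conditions of $\delta$, and homomorphisms are over $[n]$.

\begin{lemma}\label{lem:split}\textbf{Splitting Lemma}\\
Suppose that there is no gadget. Let $W$ be a $\delta$-frame, $T$ a pattern with a node $d$, and $H$ a finite frame. Let $g:T\to W$ and $h:W\to H$ be homomorphisms, with $g$ respecting conditions. Then there are a $\delta$-frame $W'$, a partition of its rows into $W_1$ and $W_2$, a homomorphism $h':W'\to H$, and homomorphisms $g_k:T\to W_k$ for $k=1,2$ respecting conditions, such that:
\begin{itemize}
\item[(a)] $h'g_1=h'g_2=hg$ and $g_1(d)=_{[n]}g_2(d)$;
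\item[(b)] if $u\in W_1$, $v\in W_2$ and $u=_iv$, then $h'(u)=_ihg(d)$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a new attribute $z$ and new conditions $Q_w$ for $w\in H$. Root $T$ at $d$. With $\kappa_c$ as in Lemma~\ref{lem:flat}, put
\[\eta_c:=\kappa_c\wedge Q_{hg(c)}\wedge\bigwedge_{e=\{c,b\},\ b\text{ a child of }c}\EE_{J_e\cup\{z\}}\eta_b.\]
Let $\gamma$ be the conjunction of $\eta_d$ and the statement that every row satisfies exactly one $Q_w$, as well as
\[Q_w\to\DD_i\bigvee_{w'=_iw}Q_{w'}\quad\text{for all $w$ and $i$},\qquad\qquad Q_w\to D_iz\quad\text{whenever }w\ne_ihg(d).\]

We check (G2). Add to $W$ a new duplicate $r$ of $p:=g(d)$, with $h(r):=h(p)$. Interpret $Q_w$ as $h^{-1}(w)$. Give $z$ one value at $r$ and another value at all old rows. Then $p\models\eta_d$, as witnessed by $g$. If $h(u)\ne_ihg(d)$, the $=_i$-class of $u$ does not contain $r$, so $u\models D_iz$. Hence $p\models\gamma$.

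Since $\gamma$ is not a gadget, some $\delta$-frame $W'$ has rows $p_1,p_2$ satisfying $\gamma$, with $p_1=_{[n]}p_2$ and $p_1\ne_zp_2$. The conditions $Q_w$ define a homomorphism $h':W'\to H$. Let $W_1$ be the $=_z$-class of $p_1$, and $W_2$ its complement. The witnesses for $\eta_d$ at $p_k$ define $g_k$, with $g_k(d)=p_k$. They all agree with $p_k$ on $z$, so they lie in $W_k$. This gives (a). In the situation of (b), the atom $D_iz$ fails at $u$, and therefore $h'(u)=_ihg(d)$.
\end{proof}

We now lengthen the edges of a pattern and split at every node. The conclusion of a rule uses only boundedly many rows, so it will be unable to bridge the lengthened edges.

\begin{lemma}\label{lem:unravel}\textbf{Unravelling Lemma}\\
If there is no gadget, then $\delta$ implies $\delta^\flat$ in every frame in $\K$.
\end{lemma}
\begin{proof}
Let $W\in\K$ satisfy $\delta(s)$, and let $g:T\to W$ be a copy with $g(a)=s$. We must show that $T\models\delta(a)$. Interpret $S$ as $\{s\}$ in $W$ and as $g^{-1}(s)$ in $T$. Let $N$ bound the number of existential variables in any disjunct of $\delta$.

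\textbf{Subdividing.} For each edge $e=\{b,c\}$, choose a witness set $R_e$ for $J_e$ at $g(b)$. Replace $e$ by a path whose edges are all labelled $J_e$ and whose inner nodes form $N+1$ consecutive \emph{blocks} of size $|R_e|$. Extend $g$ so that it maps each block onto $R_e$, and give the new nodes the conditions of their images. We obtain a pattern $T^+$ containing $T$ as an induced subframe, and a homomorphism $g:T^+\to W$ respecting conditions.

For each attribute, merge all its values in $W$ that do not occur in $g(T^+)$. Then forget the conditions and identify duplicate rows. This gives a homomorphism $h:W\to H$ to a finite frame. The map $f:=hg$ satisfies $f(b)=_if(c)$ iff $g(b)=_ig(c)$.

Root $T^+$ at $a$. A node $d\ne a$ \emph{separates} $b$ from $c$ if the edge from $d$ to its parent lies on the path from $b$ to $c$. For a set $Z$ of nodes other than $a$, let $H_Z$ be the finite frame with rows $T^+\times H$ and
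\[(b,w)=_i(c,w')\quad\text{iff}\quad w=_iw'\ \text{ and }\ w=_if(d)\text{ for all }d\in Z\text{ that separate $b$ from $c$}.\]
This relation is transitive, because a node separating $b$ from $c$ separates any third node from one of them.

\textbf{Splitting.} We claim that for every $Z$ there are a $\delta$-frame $W_Z$ and homomorphisms $g_Z:T^+\to W_Z$ and $h_Z:W_Z\to H_Z$, with $g_Z$ respecting conditions, such that
\begin{equation}\label{eq:inv}
h_Zg_Z(c)=_{[n]}(c,f(c))\quad\text{for all }c\in T^+.
\end{equation}
For $Z=\emptyset$, take $W$, $g$ and $u\mapsto(a,h(u))$.

Suppose that the claim holds for $Z$, and let $Z'=Z\cup\{d\}$. Let $T_2$ consist of $d$ and its descendants, and let $T_1$ be the rest. Let $\rho_1$ fix $T_1$ and send $T_2$ to the parent of $d$. Let $\rho_2$ fix $T_2$ and send $T_1$ to $d$. A node that separates $\rho_k(b)$ from $\rho_k(c)$ differs from $d$ and separates $b$ from $c$. So $\hat\rho_k(b,w):=(\rho_k(b),w)$ defines a homomorphism $H_Z\to H_{Z'}$. Only $d$ separates $d$ from its parent, so in $H_{Z'}$ we have
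\begin{equation}\label{eq:meet}
\hat\rho_1(d,f(d))=_{[n]}\hat\rho_2(d,f(d)).
\end{equation}

Apply the Splitting Lemma to $g_Z$, $h_Z$ and $d$, and put $W_{Z'}:=W'$. Let $g_{Z'}$ be $g_k$ on $T_k$, and let $h_{Z'}$ be $\hat\rho_kh'$ on $W_k$. The first map is a homomorphism because $g_1(d)=_{[n]}g_2(d)$. For the second, we only need to consider $u\in W_1$ and $v\in W_2$ with $u=_iv$. By (b) and \eqref{eq:inv}, both $h'(u)$ and $h'(v)$ agree with $(d,f(d))$ on $i$. So $h_{Z'}(u)=_ih_{Z'}(v)$ by \eqref{eq:meet}. Finally, \eqref{eq:inv} holds for $Z'$ by (a), since $\hat\rho_k$ fixes $(c,f(c))$ for $c\in T_k$. This proves the claim.

\textbf{Folding back.} Let $Z$ contain all nodes other than $a$. Suppose that $c_0=a,c_1,c_2,\dots$ satisfy the premise of a rule of $\delta$ in $T$. Their images under $g_Z$ satisfy it in $W_Z$, and $g_Z(a)\in S$. So some disjunct $\beta$ of the conclusion is satisfied in $W_Z$. Applying $h_Z$ and \eqref{eq:inv}, we find that $\beta$ is satisfied in $H_Z$ by the rows $(c_l,f(c_l))$ and at most $N$ further rows.

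On each subdivided edge, choose a block that contains no first coordinate of any of these rows. When the chosen blocks are removed from $T^+$, each remaining component contains exactly one node of $T$. Let $\rho(b)$ be that node for the component of $b$. Suppose that two of our rows satisfy $(b,w)=_i(c,w')$, and let $e$ be an edge of $T$ between $\rho(b)$ and $\rho(c)$. Every node $d$ in the chosen block on $e$ separates $b$ from $c$, so $f(d)=_iw$. Hence all rows of $R_e$ agree on $i$, which means that $i\in J_e$. This shows that $\rho(b)=_i\rho(c)$ in $T$. Since $\rho(c_l)=c_l$, the map $(b,w)\mapsto\rho(b)$ supplies witnesses for $\beta$ in $T$.
\end{proof}

\section{Characterization}

\begin{theorem}\label{thm:main}\textbf{Dichotomy}\\
For every set $\Omega$ of typed dependencies, the following are equivalent:
\begin{itemize}
\item[(i)] every member of $\Omega$ is tame;
\item[(ii)] $\LFD[\Omega]$ is decidable;
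\item[(iii)] $\LFD[\Omega]$ has the finite model property;
\item[(iv)] $\LFD[\Omega]$ has the tree model property.
\end{itemize}
If they hold, every $\varphi\in\LFD[\Omega]$ is equisatisfiable with the LFD-formula $\varphi^\flat$. If $\delta$ is not tame, then satisfiability for $\LFD[\{\delta\}]$ is $\Pi^0_1$-complete, already for a fixed number of variables.
\end{theorem}
\begin{proof}
Assume (i). Since instances occur positively, $\varphi$ implies $\varphi^\flat$. With Proposition~\ref{prop:fmp} this gives (iii), (iv) and the equisatisfiability, and (ii) follows from Theorem~\ref{thm:lfd}.

Now let $\delta\in\Omega$ not be tame, and let $\K$ be the class of all frames. The Unravelling Lemma provides a gadget, and the Grid Lemma gives $\Pi^0_1$-hardness with a fixed number of variables. So (ii) and (iii) fail. Satisfiability of first-order sentences in countable structures of a given bounded tree-width is decidable \cite{Cou}. By the L\"owenheim--Skolem theorem, (iv) therefore fails as well.
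\end{proof}

For finite $\Omega$, the formula $\varphi^\flat$ is computable in polynomial time. So an extension by finitely many dependencies either has the same complexity as LFD or is undecidable. Moreover, condition (i) concerns each dependency separately, so decidable extensions never interact badly.

\begin{corollary}
Among the logics $\LFD[\Omega]$ there is a largest decidable one, obtained by adding all tame dependencies.
\end{corollary}

\begin{theorem}\textbf{Dichotomy in the Finite}\\
Finite satisfiability for $\LFD[\Omega]$ is decidable iff every member of $\Omega$ is finitely tame. If $\delta$ is not finitely tame, then finite satisfiability for $\LFD[\{\delta\}]$ is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
If all members are finitely tame, then $\varphi$ implies $\varphi^\flat$ in finite models. By Proposition~\ref{prop:fmp}, $\varphi$ has a finite model iff $\varphi^\flat$ is satisfiable. Otherwise, apply Lemmas~\ref{lem:unravel} and~\ref{lem:grid} with $\K$ the class of finite frames.
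\end{proof}

For classical dependencies the criterion takes a familiar form. Write $I\to j$ for the functional dependency stating that $D_Ij$ holds at all rows. A classical dependency can be added to LFD exactly when, on trees, it says no more than its functional consequences.

\begin{proposition}
A classical dependency $\delta$ is tame iff it holds in every pattern that satisfies the functional dependencies implied by $\delta$.
\end{proposition}
\begin{proof}
Let $T$ have a copy in a frame satisfying $\delta$, and let $\delta$ imply $I\to j$. Every edge label that includes $I$ contains $j$, because it is closed. So $T$ satisfies $I\to j$. This proves the direction from right to left.

For the converse we use Fagin's product construction \cite{Fagin}. For each $I\to j$ not implied by $\delta$, choose a frame satisfying $\delta$ and a row at which $D_Ij$ fails. The product of these frames satisfies the Horn sentence $\delta$. At the tuple $s$ of chosen rows, $D_Ij$ holds only if $\delta$ implies $I\to j$. If $T$ satisfies all implied functional dependencies, then each $J_e$ is closed at $s$. So the constant map to $s$ is a copy, and tameness gives $T\models\delta$.
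\end{proof}

Tameness is a first-order validity, so it is semi-decidable. It is decidable in two broad cases. If $\delta$ is universal, then $\delta\wedge\neg\delta^\flat$ and the frame axioms lie in the decidable prefix class $\exists^*\forall^*$. If $\delta$ has no conditions and holds throughout the full frame $\{0,1\}^n$, then it is tame iff it is finitely tame, iff it holds throughout all patterns of size at most twice its width. This is because every set is closed in the full frame, so that every pattern has a copy there. Here are some examples.
\begin{itemize}
\item Denials are tame, since copies preserve premises. So an LFD-formula entails a union of typed conjunctive queries iff it does so over finite models.
\item For $\ell\ge2$, consider ``any two rows are joined by at most $\ell$ steps along $=_1$ and $=_2$''. This holds in $\{0,1\}^2$ and fails in the pattern with one edge labelled $\emptyset$. So even this weak remnant of independence is undecidable, however large $\ell$ is.
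\item For $\ell\ge2$, consider ``each value of attribute $1$ occurs with at most $\ell$ values of attribute $2$''. This holds in the frame with two rows that agree only on $1$. It fails in a path with $\ell$ edges labelled $\{1\}$, which has a copy in that frame. So it is undecidable.
\item The join dependency with components $I_1,\dots,I_q$ covering $[n]$ says that rows $t_1,\dots,t_q$ with $t_k=_{I_k\cap I_l}t_l$ for all $k,l$ admit a row $u$ with $u=_{I_k}t_k$ for all $k$. It is tame iff any two attributes lie in a common component. If they do, the classes that $u$ must belong to in a pattern are pairwise intersecting subtrees, and so have a common node. If $i$ and $j$ do not, the dependency fails in the pattern with one edge labelled $[n]\setminus\{i,j\}$.
\end{itemize}

\section{Classical Negation}
A negated dependency can assert that a cycle exists, so $\LFD^\neg[\Omega]$ needs a different criterion. We find it for universal dependencies.

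\begin{definition}(\textbf{Stability})
The \emph{double} of a frame $W$ along a row $t$ has rows $W\times\{1,2\}$, with conditions taken from $W$, and
\[(u,k)=_i(v,l)\quad\text{iff}\quad u=_iv\ \text{ and }\ (k=l\text{ or }u=_it).\]
A universal dependency is \emph{stable} if, whenever it holds at a row $s$ of a frame $W$, it holds at $(s,1)$ in every double of $W$.
\end{definition}

If a dependency of width $m$ is unstable, then restricting $W$ to $t$ and the violating rows gives a counterexample with at most $m+1$ rows. So stability is decidable.

Denials are stable, since the projection to $W$ preserves premises. So is every \emph{equality-generating} rule, meaning a universal rule without conditions whose conclusion is a single atom $t'=_jt''$. To see this, let its premise hold in the double, with $t_0$ at $(s,1)$ and with $t',t''$ at $(u,k),(v,l)$. Projecting to $W$ gives $u=_jv$, which suffices if $k=l$. Otherwise, say $k=1$ and $l=2$. The map that projects the first copy and sends the whole second copy to $t$ is also a homomorphism, and it gives $u=_jt$.

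In particular, $D_Xy$ and $\DD_X\varphi$ are instances of stable dependencies, and we treat them as such in this section.

Let $F$ be a frame over $V$, and $T$ a finite tree whose edges carry pairs $(s_e,X_e)$ with $s_e\in F$ and $X_e\subseteq V$. The frame $F^T$ has rows $T\times F$ and conditions taken from $F$. We put $(b,u)=_x(c,v)$ iff $u=_xv$ and, for each edge $e$ between $b$ and $c$, both $x\in X_e$ and $u=_xs_e$.

\begin{lemma}\label{lem:glue}\textbf{Gluing Lemma}\\
Let $\sigma$ be a universal sentence preserved under taking doubles. If $F\models\sigma$ and each $X_e$ is closed at $s_e$, then $F^T\models\sigma$.
\end{lemma}
\begin{proof}
Suppose first that all $X_e$ equal $V$. Let $T$ arise from $T_0$ by attaching a leaf $c$ to $b$ along $e$. Then $F^T$ maps strongly into the double of $F^{T_0}$ along $(b,s_e)$: send $(c,u)$ to $((b,u),2)$, and every other row to its first copy. So the claim follows by induction. In general, replace each edge $e$ by a path with labels $(r,V)$, where $r$ runs through a witness set for $X_e$ at $s_e$. If $T'$ is the new tree, then $F^T$ is an induced subframe of $F^{T'}$.
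\end{proof}

Let all members of $\Omega$ be stable, and fix $\varphi\in\LFD^\neg[\Omega]$ true at $s_0$ in $(M,A)$. Let $\Phi$ consist of the subformulas of $\varphi$, together with $\DD_XP\mathbf{x}$ for each of its atoms $P\mathbf{x}$, where $X$ is the set of variables in $\mathbf{x}$. A \emph{type} is the set of members of $\Phi$ that hold at some row of $A$. A \emph{labelled frame} is a frame over $V$ with conditions named by $\Phi$, such that the conditions of each row $u$ form a type, $\type(u)$.

We evaluate an instance $\delta[\mathbf{X};\boldsymbol\chi]\in\Phi$ in a labelled frame by using the conditions named $\boldsymbol\chi$. The frame is \emph{sound} if each instance in $\type(u)$ holds at $u$, for all $u$. It is \emph{witnessed} if each instance in $\Phi\setminus\type(u)$ fails at $u$, for all $u$. The team $A$ is sound and witnessed. Soundness is expressed by a universal sentence. It is preserved under taking doubles, because the derived frame of a double is the double of the derived frame.

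\begin{lemma}\label{lem:truth}\textbf{Truth Lemma}\\
A finite, sound and witnessed labelled frame yields a finite dependence model in which each row $u$ satisfies exactly those members of $\Phi$ that belong to $\type(u)$.
\end{lemma}
\begin{proof}
Regard $u$ as the assignment that sends $x$ to the pair of $x$ and the $=_x$-class of $u$. Let $P$ hold of exactly the tuples $v(\mathbf{x})$ with $P\mathbf{x}\in\type(v)$. If $u\models P\mathbf{x}$, then $P\mathbf{x}\in\type(v)$ for some $v=_Xu$. The type of $v$ also contains $\DD_XP\mathbf{x}$, so $P\mathbf{x}\in\type(u)$ by soundness. This settles the atoms. The claim follows by induction, using soundness and the witnesses for the instances.
\end{proof}

To find a finite frame of this kind, we unravel $A$ into a tree of small bags, as is done for guarded negation \cite{BCS}. We then treat each bag as one row of a wider team, to which Proposition~\ref{prop:fmp} applies.

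\begin{lemma}\label{lem:bags}\textbf{Bag Lemma}\\
There is a finite, sound and witnessed labelled frame in which the type of $s_0$ occurs.
\end{lemma}
\begin{proof}
Let $m\geq1$ bound the widths of the dependencies in $\Phi$.

\textbf{A tree of bags.} Start with a bag containing only a fresh copy of $s_0$. Whenever a row $u$ has been created as a copy of $s\in A$, do the following for each instance $\psi\in\Phi\setminus\type(s)$. Choose at most $m$ rows of $A$, including $s$, that violate $\psi$ at $s$. Add a fresh copy of this subframe as a child of the bag in which $u$ was created, and identify its copy of $s$ with $u$. Let $F$ be the union of all bags, with each $=_x$ generated by the relations inside the bags.

The rows of any finite subtree $T$ of bags map strongly into $A^T$, where each edge carries $(s,V)$ for the row $s$ along which it was glued. So $F$ is sound by the Gluing Lemma. The bags are induced subframes, so $F$ is witnessed. Values shared by two bags occur in every gluing row on the path between them, and so:
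\begin{center}
$(\dagger)$ \ for distinct bags $K$ and $K'$, one row of $K$ carries all values that $K$ shares with $K'$.
\end{center}
Working down the tree, give each value of $F$ a number in $[m]$, so that distinct values of the same variable in the same bag get distinct numbers. Every row then has a \emph{numbering} $\lambda:V\to[m]$.

\textbf{The wide frame.} Let $B$ be the frame whose rows are the bags, with attributes $(V\times[m])\cup\{\circ\}$. Distinct bags agree on $(x,k)$ iff they contain the same value of $x$ numbered $k$. They never agree on $\circ$. A condition $C_{\lambda,\Sigma}$ holds at the bags that have a row with numbering $\lambda$ and type $\Sigma$.

For any frame $B'$ with these attributes and conditions, let $\Rows(B')$ consist of the triples $(w,\lambda,\Sigma)$ with $w\in C_{\lambda,\Sigma}$. Such a triple has type $\Sigma$, and
\[(w,\lambda,\Sigma)=_x(w',\lambda',\Sigma')\quad\text{iff}\quad\lambda(x)=\lambda'(x)\ \text{ and }\ w=_{(x,\lambda(x))}w'.\]
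There are finitely many pairs $(\lambda,\Sigma)$, and these definitions are quantifier-free. So ``$\Rows(B')$ is sound'' is a universal sentence about $B'$, which we write as a dependency $\varepsilon$.

Let $\omega$ be the LFD-formula stating that some $C_{\lambda,\type(s_0)}$ is non-empty and that
\[\DD_\emptyset\big(C_{\lambda,\Sigma}\to\EE_{\{(x,\lambda(x))\mid x\in V\}}\,\xi_{\lambda,\Sigma,\psi}\big)\]
holds for all $\lambda,\Sigma$ and all instances $\psi\in\Phi\setminus\Sigma$. Here $\xi_{\lambda,\Sigma,\psi}$ says of $w$ that $w\in C_{\lambda,\Sigma}$ and that the triples with first component $w$ violate $\psi$ at $(w,\lambda,\Sigma)$. This is a Boolean combination of conditions. By construction $B\models\omega$. If $B'\models\omega$, then $\Rows(B')$ realizes the type of $s_0$. It is also witnessed, since $(w,\lambda,\Sigma)$ and $(w',\lambda,\Sigma)$ are duplicates when $w$ and $w'$ agree on all $(x,\lambda(x))$.

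So we need a finite model of $\omega\wedge\varepsilon$. By Proposition~\ref{prop:fmp}, it suffices to show that $B\models\varepsilon^\flat$.

\textbf{Patterns of bags are sound.} Let $g:T\to B$ be a copy. We show that $\Rows(T)$ is sound. If $\circ\in J_e$, then the closed set $J_e$ contains all attributes, and the ends of $e$ are duplicates with the same image. We may contract such edges.

For any other edge $e=\{b,c\}$, the $=_{J_e}$-class of $g(b)$ contains at least two bags, because $J_e$ is closed and omits $\circ$. So each $(x,k)\in J_e$ names a value common to all bags in this class. By $(\dagger)$, each of these bags has a row carrying all these values. Let $s_e$ be such a row in $g(b)$, and put $X_e:=\{x\mid(x,k)\in J_e\text{ for some }k\}$.

The set $X_e$ is closed at $s_e$ in $F$. Indeed, suppose that $D_{X_e}y$ holds at $s_e$ in $F$, and let $k$ be the number of the $y$-value of $s_e$. Every bag in the class contains this value. Hence $g(b)\models D_{J_e}(y,k)$, so $(y,k)\in J_e$ and $y\in X_e$. By the Gluing Lemma, $F^T$ is sound.

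Send $(b,\lambda,\Sigma)\in\Rows(T)$ to $(b,u)\in F^T$, where $u$ is a row of $g(b)$ with numbering $\lambda$ and type $\Sigma$. Let $(c,\lambda',\Sigma')$ be sent to $(c,v)$. The two triples agree on $x$ iff $\lambda(x)=\lambda'(x)$ and $(x,\lambda(x))\in J_e$ for all $e$ between $b$ and $c$. In that case all bags along the path contain the same $x$-value with this number. It is the $x$-value of $u$, of $v$ and of each $s_e$, so $(b,u)=_x(c,v)$. Conversely, if $(b,u)=_x(c,v)$, then $u$, $v$ and these $s_e$ share their $x$-value, and hence its number. Also $x\in X_e$, so $(x,\lambda(x))\in J_e$ for each such $e$. Thus the map is strong, and $\Rows(T)$ is sound.
\end{proof}

\begin{theorem}\label{thm:neg}\textbf{Dichotomy with Negation}\\
Let $\Omega$ be a set of typed universal dependencies.
\begin{itemize}
\item[(i)] If every member of $\Omega$ is stable, then $\LFD^\neg[\Omega]$ has the FMP and is decidable.
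\item[(ii)] If $\Omega$ contains all denials and an unstable dependency, then satisfiability and finite satisfiability for $\LFD^\neg[\Omega]$ are both undecidable, and the FMP fails.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:bags} and~\ref{lem:truth}.

For (ii), let $\delta\in\Omega$ hold at $s$ in a finite frame $W$ and fail at $(s,1)$ in the double along $t$. Put $S=\{s\}$. The proof of the Grid Lemma applies unchanged to a gadget written in $\LFD^\neg[\Omega]$, so it suffices to give one. Take the formula $\gamma$ from the Splitting Lemma, with $H=W$, with $h$ the identity and with $t$ in place of $hg(d)$. Replace $\eta_d$ by the negated denial asserting the existence of a homomorphism $g$ from $W$ that respects conditions, sends $t$ to the current row, sends each $u$ into $Q_u$, and has $z$ constant on its image.

Property (G2) holds in a finite frame as before, by duplicating $t$. Suppose that (G1) fails in some $\delta$-frame $W'$. As in the Splitting Lemma, we obtain $h':W'\to W$ and $g_1,g_2:W\to W'$ such that $h'g_k$ is the identity, $g_1(t)=_{[n]}g_2(t)$, and $g_1(u)=_ig_2(v)$ implies $u=_it$. Hence $(u,k)\mapsto g_k(u)$ is a strong map from the double into $W'$. But $\delta$ is universal and holds at $g_1(s)\in S$. So it holds at $(s,1)$, a contradiction. Thus $\gamma$ is a gadget for both choices of $\K$.
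\end{proof}

\section{Conclusion}
We have shown that a positively occurring typed dependency either reduces to LFD, as far as satisfiability is concerned, or allows us to define grids. Decidability, the FMP and the tree model property therefore coincide for these extensions. With classical negation, the stable atoms give the largest decidable extension by typed universal atoms that contains the conjunctive queries, and Koudijs' theorem extends to it.

Several cases lie outside these results. We have not classified negated dependencies with existential conclusions. Tameness is necessary for their decidability, but a negated atom can create a cycle on which the positive atoms then act. We have also not treated untyped dependencies, such as the equality and inclusion atoms of \cite{GP}. Our lower bound applies a dependency to four different tuples of variables, and does not cover a single fixed instance. Finally, the proof of Theorem~\ref{thm:neg} gives no useful bound on running time, and it remains to determine the complexity of the logic of all stable atoms.

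\end{document}
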